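# Markov Clustering Is PSPACE-Hard to Predict on Unweighted Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov Clustering (MCL) is a widely used graph clustering method. Each iteration squares a stochastic matrix, raises its entries to a power $r>1$, and renormalizes the rows. The iteration is known to converge quickly near its usual limits, and it has been conjectured to converge on every undirected graph. We show that for every $r>1$, including the default $r=2$, MCL on an unweighted undirected graph of polynomial size can simulate a Boolean network for an unlimited time. Consequently, the conjecture is false, and flows can oscillate with exponentially long periods. For rational $r$, predicting the long-run flow from a vertex into a set is PSPACE-hard, even up to a constant additive error.

## 1 Introduction

Graph clustering is the branch of unsupervised learning that groups objects using only the connections between them. One of its standard tools is Markov Clustering (van Dongen 2000, 2008), which is used, for example, to detect protein families (Enright, van Dongen, and Ouzounis 2002). MCL starts from the random walk on the graph and alternates two operations. *Expansion* spreads the flow by squaring the transition matrix. *Inflation* concentrates it by taking an entrywise power.

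The local behaviour of MCL is well understood, but its global behaviour is not. Directed graphs can produce periodic orbits. For undirected graphs the iterates remain reversible, and the process has been conjectured to converge always (see Enright et al. 2002, who refer to van Dongen 2000). Constructing complicated behaviour on such graphs is difficult because inflation amplifies small imbalances. Structures that could store information tend to collapse, and an unweighted graph has no real parameters with which to balance them exactly.

We show that the row normalization can act as a feedback controller that prevents this collapse. With it, we build undirected graphs on which MCL runs any given Boolean network. Section 2 fixes notation; Section 3 describes MCL and a small model of it; Section 4 constructs the controller; **Section 5 proves the simulation theorem and PSPACE-hardness**; Section 6 derives non-convergence; Section 7 reviews related work; and Section 8 concludes. The appendices prove two technical lemmas.

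## 2 Background

A *graph* is finite, undirected and unweighted, with no multiple edges. As is customary for MCL, every vertex has a loop. We write $A^{\circ r}$ for the entrywise power of a matrix, and $P(u,U)=\sum_{v\in U}P(u,v)$. The inflation parameter $r>1$ is fixed, and constants may depend on it.

A *NOR network* consists of $n$ gates. Each gate $a$ has two input gates $a'$ and $a''$, which may coincide with each other or with $a$. Each gate is an input of at most two gates. Given initial bits $B_a(0)$, the network evolves by
$$B_a(k+1)=1\iff B_{a'}(k)=B_{a''}(k)=0 .$$

Beyond textbook analysis, we use Linnik's (1944) theorem: the least prime congruent to $1$ modulo $N\ge2$ is at most $N^{O(1)}$.

## 3 Markov Clustering

Let $\mathbf A_0$ be the adjacency matrix of a graph and $D_0$ its diagonal matrix of row sums. MCL is the iteration
$$P_0=D_0^{-1}\mathbf A_0,\qquad P_{t+1}(u,v)=\frac{(P_t^2(u,v))^r}{\sum_{v'}(P_t^2(u,v'))^r}. \tag{1}$$
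Row factors cancel in the normalization. Hence $P_t=D_t^{-1}\mathbf A_t$, where
$$\mathbf A_{t+1}=(\mathbf A_tD_t^{-1}\mathbf A_t)^{\circ r} \tag{2}$$
and $D_t$ holds the row sums of $\mathbf A_t$. Multiplying $\mathbf A_t$ by a positive scalar does not affect the sequence $(P_t)$. We now introduce a model of (2) in which the row sums can be programmed.

**Roles.** Fix $m\ge3$, and put $\eta=1/(2^m-1)$ and $\gamma=(1-\eta)/2$. Take a $q\times q$ grid $Z$, whose positions we call *roles*. Label its rows by the nonzero vectors of $\mathbb F_2^m$, using each label equally often and at least twice. Label its columns likewise. A role $z$ has colour $c(z)=1$ if its two labels are orthogonal, and colour $0$ otherwise. Every *line* (row or column) has a fraction $\gamma$ of roles of colour $1$.

Let $\Sigma$ be the group generated by transposition of the grid, permutations of equally labelled rows or columns, and $GL_m(\mathbb F_2)$ acting on row labels and dually on column labels. It preserves colours. For each colour, it is transitive on the pairs consisting of a role of that colour and a line through it.

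Two roles on no common line span a rectangle with two further *corners*. We single out three $\Sigma$-orbits of such pairs.

| Kind | Labels of a representative | Colours of the pair | Colours of the corners |
|---|---|---|---|
| $+$ | $(e_1,e_1),(e_2,e_2)$ | $0,0$ | $1,1$ |
| $-$ | $(e_1,e_1),(e_1,e_1)$ | $0,0$ | $0,0$ |
| $o$ | $(e_1,e_1),(e_2,e_3)$ | $0,1$ | $1,1$ |

For a positive, symmetric, $\Sigma$-invariant matrix $A$ on $Z$ and $\theta>0$, define
$$\Psi(A,\theta)=(A\Theta A)^{\circ r},\qquad \Theta=\operatorname{diag}(\theta^{c(z)}).$$

**Definition 1 (circuit).** A *circuit* consists of finitely many *cells*, *sites*, and directed *links* between sites.

- Every site $y$ has a role $z(y)$ and a level. One site, the *source*, has level $0$. Every other site has an incoming link.
- Every link belongs to a cell. It goes from a site of colour $0$ to a site of the next level with a different role.
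- A site of colour $1$ has exactly one incoming link and is an *output* of that link's cell. It has a weight $\omega_y>0$. Every cell has an output.

A state assigns a matrix $A_b$ as above to each cell $b$ and a value $v_y>0$ to each site. The source always has value $1$. The update is
$$A_b'=\Psi(A_b,1/d_b),\qquad d_b=\sum_{y\text{ output of }b}\omega_yv_y,$$
$$v_y'=\Big(\sum_{b}\ \sum_{\text{links }x\to y\text{ of }b}A_b(z(y),z(x))\,v_x\Big)^r. \tag{3}$$

## 4 Stabilization Theorem

Suppose that $\Psi(A^*,1)=A^*$. Write $A=A^*e^{h}$ entrywise and $\theta=e^u$. The linearization of $\Psi$ is $h'=r(Mh+u\bar c)$, where
$$(Mh)_{xy}=\mathbb E[h_{xz}+h_{zy}],\qquad \bar c_{xy}=\mathbb E[c(z)],$$
and the midpoint $z$ has probability proportional to $A^*_{xz}A^*_{zy}$. We regard $M$ as acting on symmetric $\Sigma$-invariant matrices. Define
$$G(w)=w(I-wM)^{-1}\bar c,$$
and let $G_+,G_-,G_o$ be its entries of the three kinds.

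**Lemma 4.1.** *For fixed $m$ and large $q$, there is a positive fixed point $A^*$ with the following properties as $q\to\infty$.*

1. *$M$ has simple eigenvalues $2$ and $\lambda>1$, with $\lambda\to1$. Its other eigenvalues tend to $0$.*
2. *Let $\pi(w)=(1-2w)(1-\lambda w)$. Then $\pi G$ is holomorphic on $|w|\le4r$, and uniformly there*
$$\pi G_+,\ \pi G_o\to w(1-w)(1-(1+\eta)w),\qquad \pi G_-\to(1-\eta)w^2(1-w).$$
3. *$G_\pm(1)=0$, $G_o(1)=-1/2$, and $G_+-G_-$ has no pole at $1/2$.*

The proof is in Appendix A. A cell with constant $\theta$ thus has two unstable multipliers, $2r$ and $\lambda r$. Feedback can remove both.

**Theorem 1.** *For a suitable $m$ and all large $q$, some circuit with one cell has a fixed point with $A=A^*$ and $d=1$ at which the Jacobian has spectral radius less than $1$.*

*Proof.* The circuit is a union of chains that share only the source. Number the links of each chain from its end. Link $1$ has kind $o$, and every other link has kind $+$ or $-$. Transitivity of $\Sigma$ allows any such sequence of kinds.

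By choosing the weights $\omega_y$, we can make the equilibrium contributions of the chains to $d$ any finitely supported probability distribution. Let $s_k$ be the probability that link $k$ exists, and $\nu_k$ the probability that it exists and has kind $-$. All finitely supported sequences with
$$1=s_1\ge s_2\ge\cdots,\qquad \nu_1=0,\qquad 0\le\nu_k\le s_k \tag{4}$$
can be obtained. Put $S=\sum_{k\ge1} s_kw^k$ and $N=\sum_{k\ge1}\nu_kw^k$.

A chain with kinds $i_1,i_2,\dots$ has logarithmic output deviation $\sum_kr^kh_{i_k}(t-k)$. Eliminating the sites therefore shows that the Jacobian $\mathcal J$ satisfies
$$\det(I-w\mathcal J/r)=\det(I-wM)\,E(w),$$
$$E=1+w(G_o-G_+)+SG_+-N(G_+-G_-).$$
By Lemma 4.1(1), it suffices to make $\chi=\pi E$ zero-free on $|w|\le r$.

Define $H,R,\Delta$ by
$$H=\pi\,(1+w(G_o-G_+)),\quad \pi G_+=w(1-w)R,\quad \pi(G_+-G_-)=w(1-w)(1-2w)\Delta .$$
By Lemma 4.1, they are holomorphic on $|w|\le4r$, where
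$$H\to(1-w)(1-2w),\qquad R\to1-(1+\eta)w,\qquad \Delta\to1 .$$
Moreover, $H(1)=(\lambda-1)/2>0$, and
$$\chi=H+w(1-w)\big[RS-(1-2w)\Delta N\big]. \tag{5}$$

We will choose $S$ and $\chi$, and solve (5) for $N$. Impose five interpolation conditions:
$$\chi(1)=H(1),\qquad \chi=H+w(1-w)RS\ \text{ at }\tfrac12\text{ and to second order at }0. \tag{6}$$
Then
$$f=\Delta^{-1}\Big(\frac{H-\chi}{1-w}+wRS\Big)$$
vanishes at $1/2$ and is $O(w^3)$. The solution is $N=f/(w(1-2w))$. It has $\nu_1=0$ and, in terms of the Taylor coefficients of $f$,
$$\nu_k=-\sum_{j\ge1}2^{-j}f_{k+1+j}. \tag{7}$$

*A design for $q=\infty$.* Put $n_2=5$, $n_3=\dots=n_7=-1/2$, and $n_k=0$ for $k>7$. Define
$$F=(1-w)^2+\eta J,\qquad J=-2w^3+(2w-1)\sum_{k\ge2}n_kw^{k+1}.$$
Here $J(1)=1/2$ and $J'(1)=-1$. As $\eta\to0$, two zeros of $F$ are $1+\eta/2\pm i\sqrt{\eta/2}+O(\eta^{3/2})$, and the others tend to infinity. Fix $m$ so that $\eta\le1/15$ and $F$ has no zero on the closed unit disc.

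We will use $s_k=\min\{1,(2r)^{L-k}\}$ with $L\ge7$. Applied to
$$f^\infty=1-2w-F+w(1-(1+\eta)w)S,$$
the right side of (7) equals, for $k\ge2$,
$$s_k-(1-\eta)\sum_{j\ge1}2^{-j}s_{k+j-1}+\eta n_k .$$
The sum lies in $[s_k/2,s_k]$, so this expression lies in $[\eta s_k/2,\ (1+11\eta)s_k/2]$. Hence (4) holds provided that
$$|f_k-f^\infty_k|\le\tfrac38\eta s_k\qquad\text{for all }k\ge1. \tag{8}$$

*Choice of $q$.* For the moment take $S=w/(1-w)$. Then $H+w(1-w)RS\to(1-w)^3-\eta w^3$. This limit agrees with $(1-w)F$ at $1/2$ and to second order at $0$.

Choose $a\in(0,1)$ with $(1-a)F(1)=H(1)$, so that $a\to1$. Hermite interpolation gives a real polynomial $p$ of degree at most $4$, with $p(1)=0$ and $p\to0$, such that $\chi^0=(1-aw)Fe^{p}$ satisfies (6). Fix any sufficiently large $q$. On $|w|\le4r$ we then have
$$\Big|\frac{wR}{\Delta}-w(1-(1+\eta)w)\Big|\le\frac\eta{16},\qquad \Big|\frac{H-\chi^0}{(1-w)\Delta}-(1-2w-F)\Big|\le\frac\eta{16}. \tag{9}$$

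*Removing the zeros.* The function $\chi^0$ has no zero on some disc of radius greater than $1$. Replace $\log\chi^0$ by a Taylor polynomial, and restore (6) by adding a polynomial of degree at most $4$. Exponentiating gives an entire zero-free function $\chi^1$. As the degree grows, $\chi^1\to\chi^0$ on a neighbourhood of the closed unit disc. Fix the degree so that the second bound in (9) holds for $\chi^1$ on the unit circle, with $\eta/8$ in place of $\eta/16$.

Now return to finite $L$. Only the condition at $1/2$ in (6) changes. We restore it by taking $\chi=\chi^1e^{c_Lw^3(1-w)}$, where $c_L\to0$ as $L\to\infty$.

Write $f-f^\infty=g^{(1)}S+g^{(2)}$, using the two differences in (9) with $\chi$ in place of $\chi^0$. Cauchy's estimate and $s_{k-j}\le(2r)^js_k$ give $|(g^{(1)}S)_k|\le\eta s_k/8$. For large $L$, we have $|g^{(2)}|\le\eta/4$ on the unit circle, and $|g^{(2)}|\le C$ on $|w|=4r$, with $C$ independent of $L$. Thus
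$$|g^{(2)}_k|\le\min\{\eta/4,\ C(4r)^{-k}\}\le\eta s_k/4$$
for large $L$. This proves (8).

Finally, $S$ and $N$ converge uniformly on $|w|\le r$. Truncating them at a sufficiently high degree preserves (4) and leaves (5) zero-free there. $\square$

We call these chains the *regulator* of the cell. By Lemma 4.1(2), we may fix $q$ so that also $G_+(r)>0>G_-(r)$ and $G_-\ne0$ on $|w|=r$.

## 5 Simulation Results

### 5.1 Approximate orbits

A graph will reproduce a circuit only approximately, with a fresh error at every step. Our circuits must therefore tolerate persistent errors.

**Definition 2.** A *$\xi$-orbit* from a state is a sequence of states with two properties. Each coordinate of its first member is within a factor $e^{\pm\xi}$ of the given state. Each coordinate of every later member is within a factor $e^{\pm\xi}$ of the update (3) of its predecessor.

### 5.2 Main results

The argument has four steps.

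1. Lemma 5.1 recovers a small signal injected into a regulated cell, using only nonnegative coefficients.
2. Lemma 5.2 amplifies such signals to build NOR gates.
3. Lemma 5.3 realizes circuits by graphs of polynomial size.
4. Theorem 2 combines the last two lemmas.

Write $g_\pm(\zeta)=G_\pm(r\zeta)$ and $\tilde E(\zeta)=E(r\zeta)$. Let $\|\cdot\|_1$ be the sum of the absolute Laurent coefficients on $|\zeta|=1$.

**Lemma 5.1.** *There are an integer $\tau_0\ge1$ and polynomials $\alpha_\pm$, divisible by $\zeta^4$ and with nonnegative coefficients, such that*
$$\big\|(\alpha_+g_++\alpha_-g_-)/\tilde E-\zeta^{\tau_0}\big\|_1<1/400 .$$

*Proof.* The functions $g_\pm$, $1/\tilde E$ and $\tilde E/g_-$ are holomorphic near the unit circle, so their coefficients decay exponentially in both directions. Let $\sigma=\sum_{k\in\mathbb Z}a^{|k|}\zeta^k$. As $a\uparrow1$, the $k$th coefficient of $g_\pm\sigma$ is $a^{|k|}(g_\pm(1)+o(1))$, uniformly in $k$. For $a$ close to $1$ and $C$ large, the series
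$$\alpha_+=-Cg_-\sigma,\qquad \alpha_-=Cg_+\sigma+\tilde E/g_-$$
therefore have nonnegative summable coefficients. They satisfy $\alpha_+g_++\alpha_-g_-=\tilde E$. Truncate both and multiply them by a large power of $\zeta$. $\square$

**Lemma 5.2.** *There are constants $\varepsilon,\xi,C>0$ and $\tau\in\mathbb N$ with the following property. For every NOR network with $n$ gates and given initial bits, there is a circuit with $2n$ cells, at most $C$ links per cell, levels at most $C$, and weights from a fixed finite set. It has a state from which every $\xi$-orbit keeps all coordinates in $[1/C,C]$. Each gate $a$ has a cell $a$ with an output $y$ such that, along every such orbit,*
$$\big|\omega_yv_y(t)/d_a(t)-\varepsilon B_a(\lfloor t/\tau\rfloor+1)\big|\le\varepsilon/4\qquad(t\ge0).$$

*Proof.* Give each gate $a$ a cell $a$ and a companion cell $\bar a$, each with its own regulator. The companion has no further outputs. The cell $a$ gets one further output, whose contribution to $d_a(t)$ we write as $\varepsilon\phi_a(t)$.

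Suppose that $0\le\phi_a\le1.1$ up to the present time and that $\xi\le\varepsilon^2$. By Theorem 1, $\mathcal J$ is a contraction in some norm. So a regulated cell started at equilibrium stays within $O(\varepsilon)$ of it, and within $O(\varepsilon^2)$ of its linear response. Reading $\zeta$ as a delay by one step, its logarithmic deviations are
$$h_{a,\pm}=-\varepsilon\,(g_\pm/\tilde E)\,\phi_a+O(\varepsilon^2). \tag{10}$$
The companions stay within $O(\xi)$ of equilibrium.

For each gate $a$, run several chains of a common length from the source into one site $x_a$ of colour $0$. In each chain, all links belong to $\bar a$, with at most one exception. The exception has kind $\pm$, belongs to $a'$ or $a''$, and is the $k$th link from the end, where $k\ge4$.

If such a chain has equilibrium share $p$ in the sum (3) at $x_a$, its first-order contribution to the deviation of $\log v_{x_a}(t)$ is $p\,r^kh_\pm(t-k)$. By repeating chains, we can approximate any desired shares. For each of the two inputs, we aim at the shares $c_0r^{-k}\alpha_{\pm,k}$ with a small constant $c_0>0$. The remaining share goes to chains without an exception. By (10) and the strict inequality in Lemma 5.1, the deviation at $x_a$ is
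$$-c_0\varepsilon\big(\phi_{a'}(t-\tau_0)+\phi_{a''}(t-\tau_0)+\mathrm{err}\big)+O(\varepsilon^2),\qquad |\mathrm{err}|\le2.2/400 .$$

Continue from $x_a$ with $\tau_1-1$ links of $\bar a$, followed by an output link of $a$. Weight this output so that its equilibrium contribution is $\varepsilon$. These links multiply the deviation by $r^{\tau_1}$ and add $O(\varepsilon+r^{\tau_1}\xi)$. Choose $\tau_1$ large, put $\varepsilon=6/(c_0r^{\tau_1})$ and $\tau=\tau_0+\tau_1$, and then choose $\xi$ small. We obtain
$$\big|\log\phi_a(t)+6\phi_{a'}(t-\tau)+6\phi_{a''}(t-\tau)\big|\le0.05 . \tag{11}$$

Let $I_0=[0,0.01]$ and $I_1=[0.8,1.1]$. If both inputs lie in $I_0$, then (11) puts $\phi_a(t)$ in $[e^{-0.17},e^{0.05}]\subset I_1$. If one input lies in $I_1$, then $\phi_a(t)\le e^{-4.75}<0.01$. Thus (11) computes NOR.

To define the initial state, start at equilibrium at time $-\tau$. Run until time $0$ with $\phi_a=B_a(0)$ imposed in place of the additional output. Induction gives $\phi_a(t)\in I_{B_a(\lfloor t/\tau\rfloor+1)}$ for all $t\ge0$. Since $d_a=1+O(\varepsilon)$, the stated estimate follows. All cells stay near $A^*$, and levels and in-degrees are bounded, so all coordinates stay between positive constants. $\square$

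**Lemma 5.3.** *Fix $\xi,C>0$ and a finite set of weights. Consider a circuit with $n$ cells, at most $C$ links per cell, levels at most $C$, and weights from that set. Suppose that every $\xi$-orbit from a given state keeps all coordinates in $[1/C,C]$. Then there are a connected graph of size polynomial in $n$ and a $\xi$-orbit from that state with the following property. Every output $y$, of a cell $b$, has a vertex $u$ and a vertex set $U$ with*
$$|P_t(u,U)-\omega_yv_y(t)/d_b(t)|\le\xi\qquad(t\ge0).$$
*For rational $r$, the graph can be constructed in polynomial time from a constant-precision description of the state.*

The proof is in Appendix B.

**Theorem 2.** *For every $r>1$ there are $\varepsilon>0$ and $\tau\in\mathbb N$ such that the following holds. For every NOR network with $n$ gates and given initial bits, there is a connected graph of size polynomial in $n$, with vertices $u_a$ and vertex sets $U_a$, on which MCL satisfies*
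$$\big|P_t(u_a,U_a)-\varepsilon B_a(\lfloor t/\tau\rfloor+1)\big|\le\varepsilon/3$$
*for every gate $a$ and every $t\ge0$. For rational $r$, the construction takes polynomial time.*

*Proof.* Decrease $\xi$ in Lemma 5.2 to at most $\varepsilon/12$, and apply Lemma 5.3. Each coordinate of the initial state depends on boundedly many initial bits, so it can be read from a fixed finite table. $\square$

The graph does not depend on how long the network is run. This is what gives the following hardness result.

**Corollary 1.** *Fix a rational $r>1$, for example $r=2$. Given a connected graph, a vertex $u$ and a set $U$, it is PSPACE-hard to distinguish*
$$\liminf_tP_t(u,U)\ge2\varepsilon/3\qquad\text{from}\qquad\limsup_tP_t(u,U)\le\varepsilon/3 .$$

*Proof.* One step of a polynomial-space machine is computed by a Boolean circuit of polynomial size. Include a bit that becomes, and stays, $1$ upon acceptance. Representing each bit together with its complement makes the circuit monotone. Inserting copying gates makes it layered, with each gate feeding at most two others. Replace each layer by two NOR layers, using
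$$x\vee y=\neg\,\mathrm{NOR}(x,y),\qquad x\wedge y=\mathrm{NOR}(\neg x,\neg y),\qquad \neg x=\mathrm{NOR}(x,x).$$
Identify the last layer with the first. Initialize the first layer with the starting configuration, and the intermediate layers with the values computed from it. If the cycle has $\ell$ layers, the first layer at time $k$ holds the configuration after $\lceil k/\ell\rceil$ steps. Apply Theorem 2 to the acceptance bit. $\square$

## 6 Demonstration of Non-Convergence

Consider a single gate with both inputs connected to itself. Its bit alternates. By Theorem 2, a flow $P_t(u,U)$ is then at least $2\varepsilon/3$ for $\tau$ iterations, at most $\varepsilon/3$ for the next $\tau$, and so on forever. Applying the construction of Corollary 1 to a binary counter gives phases whose length is exponential in the number of bits.

**Corollary 2.** *For every $r>1$, MCL fails to converge on some connected unweighted undirected graph. For arbitrarily large $N$, there are such graphs with $N$ vertices on which a flow alternates between these two ranges in phases of length $2^{N^{\Omega(1)}}$.*

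## 7 Related Work

Van Dongen (2000, 2008) introduced MCL, proved quadratic convergence near its standard idempotent limits, and studied the diagonal symmetry behind (2). He also exhibited *flip-flop states*, at which inflation undoes expansion. These are fixed points of (1), whereas Corollary 2 concerns the iterates after both operations. Mahatha, Dolz, and Desrosiers (2026, Appendix A) argue for convergence through a contraction in Hilbert's projective metric. Inflation multiplies that metric by $r$, and Corollary 2 shows that no such argument can cover (1) on all primitive inputs.

PSPACE-hardness of predicting an iterative algorithm is known for the simplex method (Fearnley and Savani 2015), for $k$-means (Roughgarden and Wang 2016), and for online gradient descent (Chatziafratis, Roughgarden, and Wang 2019). Those algorithms keep consulting their input. MCL overwrites its input, so a simulation must also maintain its own wiring.

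Several of our tools are borrowed. Stabilization by interpolation with zero-free functions comes from control theory (Youla, Bongiorno, and Lu 1974). Appendix B uses affine maps as nearly pairwise independent hash functions (Carter and Wegman 1979), and replaces weights by quasirandom edge sets (Chung, Graham, and Wilson 1989). The complement-pair encoding is due to Goldschlager (1977).

## 8 Conclusion and Future Work

For every inflation parameter, MCL on unweighted undirected graphs can run space-bounded computations with polynomial overhead in size. It therefore need not converge, and its long-run flows are hard to predict at the default setting.

These are worst-case results for the exact iteration, without rounding or pruning. The degree of the polynomial is enormous, $\varepsilon$ is tiny, and the proof relies on exact symmetries of the graph. It leaves open whether MCL with $r=2$ converges for almost every choice of real edge weights. We also do not prove that deciding convergence itself is hard, since we control the iterates only up to a fixed error.

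## Appendix A: Proof of Lemma 4.1

**The fixed point.** Consider matrices with value $a$ on the diagonal, $1$ on other collinear pairs, and $b$ elsewhere. The corresponding three values of the square are
$$\begin{gathered}a^2+2(q-1)+(q-1)^2b^2,\\ 2a+(q-2)+2(q-1)b+(q-1)(q-2)b^2,\\ 2ab+2+4(q-2)b+(q-2)^2b^2 .\end{gathered}$$
On the rectangle $0\le a\le3^r$, $0\le b\le(3/q)^r$, these are uniformly asymptotic to $2q$, $q$ and $2$. After taking powers and normalizing, the rectangle maps into itself. Brouwer's theorem gives a fixed ray, with $a\to2^r$ and $b\sim(2/q)^r$. Since $\Psi(\cdot,1)$ is homogeneous of degree $2r$, this ray contains a fixed point $A^*$.

With $\mathbf 1$ the all-ones $q\times q$ matrix, $A^*$ is a positive multiple of
$$b\,\mathbf 1\otimes\mathbf 1+(1-b)(\mathbf 1\otimes I+I\otimes\mathbf 1)+(a-2+b)I .$$
It is positive definite because $2^r>2$.

**Part 1.** The space on which $M$ acts does not depend on $q$. In the limit $q\to\infty$, the midpoint is uniform on the common line of a collinear pair, on the two lines through a diagonal pair, and on the two corners of any other pair.

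Let $\bar h_i$ be the limiting mean of $h_{xz}$ when $x$ has colour $i$ and $z$ runs over a line through $x$. The limit operator satisfies $(M_\infty h)_{xy}=\bar h_{c(x)}+\bar h_{c(y)}$ on collinear and diagonal pairs. On other pairs it depends only on collinear entries of $h$. Hence $M_\infty^2h=0$ when $\bar h=0$. The induced map
$$\bar h_i\mapsto\bar h_i+(1-\gamma)\bar h_0+\gamma\bar h_1$$
has eigenvalues $2$ and $1$. Constants are exact eigenvectors of $M$ with eigenvalue $2$. It remains to show that $\lambda>1$.

The operator $M$ is self-adjoint for the weights $A^*_{xy}(A^{*2})_{xy}$. Let $V=\operatorname{diag}(c-\gamma)$ and $h_{xy}=V_{xx}+V_{yy}$. Then $h$ is orthogonal to the constants, and positive definiteness gives
$$\langle h,(M-I)h\rangle=4\operatorname{tr}(VA^*VA^{*2})>0 .$$
So the second eigenvalue exceeds $1$.

**Part 2.** Part 1 gives $\det(I-wM)/\pi(w)\to1$. By Cramer's rule, $\pi G$ is holomorphic and converges uniformly on any fixed disc. In the limit, $\bar c=\gamma$ on collinear pairs, so $G=\gamma w/(1-2w)$ there. On a pair whose corners both have colour $i$, the limit is $w\,(2\gamma w/(1-2w)+i)$. Multiplying by $(1-2w)(1-w)$ gives the stated formulas.

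**Part 3.** For $h_{xy}=c(x)+c(y)$ we have $(M-I)h=2\bar c$, so $G(1)=-h/2$. The residue of $G$ at $1/2$ lies in the eigenspace of $2$. It is therefore the same in all entries. $\square$

## Appendix B: Proof of Lemma 5.3

Starting from $2n$, we choose parameters in the order
$$1/\mu,\quad\kappa,\quad1/\rho,\quad Q,\quad1/\delta_0,\quad|\mathbb F| .$$
Each is at least a sufficiently large fixed power of its predecessor, and at most another fixed power. We write $\Pi$ for any quantity bounded by a fixed power of $\kappa$, and $o(1)$ for errors that these choices make smaller than any prescribed constant.

### B.1 Ports

By adding links from the source to new sites of colour $0$, assume that each cell has exactly $K$ links, indexed by $\mathbb Z_K$. Put $e_0=0$ and $e_\ell=r(e_{\ell-1}+1)$. Let $\mu_*=\mu^{1+\max e_\ell}$, the maximum being over the levels present. For an output $y$ of level $\ell$, choose an integer $\kappa_y$ with
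$$\kappa_y^{1-r}\mu^{e_\ell}=(1+o(1))\,\mu_*\omega_y . \tag{12}$$
Only boundedly many different integers are needed. Take $\kappa$ divisible by all of them.

By Linnik's theorem, choose a large prime $p\equiv1\pmod\kappa$ of polynomial size. Let $T$ be generated by a diagonal matrix over $\mathbb F_p$ whose entries have orders $1$, $\kappa$, and the distinct $\kappa_y$. It acts on a vector space $\Omega$ of bounded dimension, with many orbits of each of these sizes. Put $Q=|\Omega|$. The affine group $\mathcal G$ of $\Omega$ has polynomial order and is doubly transitive.

Make the following choices in pairwise different $T$-orbits.

- Give each site of colour $0$ a fixed point of $T$.
- Give each output $y$ a point whose orbit has size $\kappa_y$.
- For link $k$ of cell $b$, define $\mathsf p_{b,k}:Z\to\Omega$. It sends the roles of the link's two ends to the points of those sites. It sends every other role to a new *private* point whose orbit has size $\kappa$.
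- Reserve one further orbit $O$ of size $\kappa$.

The points in the orbits of the $\mathsf p_{b,k}(z)$ are called *ports*. A private port is given the level of its link's head. A *type* is either a role of colour $0$, or a role of colour $1$ together with a cell $b$. We call these types of *class* $0$ and of class $b$, respectively. Each port has a type, and the types used by any one cell are identified with $Z$.

Each port $x$ of level $\ell$ carries a coefficient
$$f_x=\mu^{e_\ell}\,|Tx|^{-r}\,v_x ,$$
constant on its orbit. Here $v_x$ is the value of the corresponding site. For a private port, $v_x$ is an auxiliary variable, initially $1$.

### B.2 A weighted matrix

Let $\mathcal I=\mathbb Z_K\times\Sigma$, a set of constant size $s$. *Upper* vertices are pairs $(z,\mathbf g)$ of a type and an element of $\mathcal G^{\mathcal I}$. *Lower* vertices are pairs $(i,g)\in\mathcal I\times\mathcal G$. For $\psi=(b,k,\vartheta)$ with $\vartheta\in T$, and for a type $z$ used by $b$, define the *address*
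$$\mathbf x_\psi(z)=\big(\vartheta\,\mathsf p_{b,k+j}(\sigma^{-1}z)\big)_{(j,\sigma)\in\mathcal I}.$$
For fixed $z$, different $\psi$ have different addresses. Indeed, some coordinate $(0,\sigma)$ is a private port, and it determines $\psi$.

Applying $\mathbf g$ coordinatewise, and writing $i=(j,\sigma)$, set
$$\begin{aligned}
X^0((z,\mathbf g),(z',\mathbf g'))&=\sum_\psi A_b(z,z')\,\mathbb 1[\mathbf g(\mathbf x_\psi(z))=\mathbf g'(\mathbf x_\psi(z'))],\\
Y^0((z,\mathbf g),(i,g'))&=\sum_{x\text{ of type }\sigma^{-1}z}\ \sum_{o\in O}f_x\,\mathbb 1[g_i(x)=g'(o)],\\
W^0((i,g),(i',g'))&=\mathbb 1[i=i']\sum_{o\in O}\mathbb 1[g(o)=g'(o)].
\end{aligned}$$
The first sum is over those $\psi$ whose cell uses both types. We call the events in these indicators *basic sets*.

These kernels are invariant under the following operations:

- postcomposition by $\mathcal G^{\mathcal I}$;
- precomposition by one element of $T$ in all coordinates of the upper vertices;
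- precomposition by an element of $T$ on the lower vertices;
- left translation of $\mathcal I$, combined with the action of $\Sigma$ on types.

The resulting group is transitive on the upper vertices of each class and on the lower vertices.

Replace every vertex by identical twins: $m_0$ of them in class $0$, $m_1$ in the other upper classes, and $m_L$ below. We consider matrices
$$\mathbf A=\begin{pmatrix}\alpha X&\beta Y\\ \beta Y^\top&W/\delta\end{pmatrix},\qquad \alpha=(\kappa^2/\mu)^{r/(r-1)},\quad\beta=\kappa^{r/(r-1)},\quad0<\delta\le\delta_0 ,$$
that have the symmetries above and are constant on blocks of twins. The update (2) preserves both properties. Initially $(X,Y,W)=(X^0,Y^0,W^0)$ and $\delta=\delta_0$.

For a kernel, take the mean of its absolute value over the group variables, and maximize over types and indices. Let $\|\cdot\|$ be this number multiplied by $Q^s$ for the $X$ block, and by $Q$ for the other blocks. The indicator of a basic set has norm $1$. By invariance, these means are unchanged if either vertex is held fixed.

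We prove the following by induction. The coefficients form a $\xi$-orbit, the private $v_x$ stay between positive constants, and the errors $E_X=X-X^0$, $E_Y=Y-Y^0$ and $E_W=W-W^0$ satisfy
$$\|E_X\|,\|E_W\|\le\rho^2,\qquad\|E_Y\|\le\rho,\qquad X,W\le\Pi_0,\qquad Y\le3^r . \tag{13}$$
Here $\Pi_0$ is a suitable fixed power of $\kappa$.

### B.3 The rescaled update

For an upper type $z$ with $m_z$ twins and degree $\deg_z$, and for the lower degree $\deg_L$, put
$$\theta_z=\frac{\alpha^{2-1/r}m_z|\mathcal G|^s}{Q^s\deg_z},\qquad\theta_L=\frac{\kappa m_L|\mathcal G|}{Q\,\delta\deg_L}.$$
Define products through upper and lower vertices by
$$\begin{aligned}(F*F')(u,v)&=Q^s\sum_z\theta_z\,\mathbb E_{\mathbf g}\,F(u,(z,\mathbf g))F'((z,\mathbf g),v),\\ (F\star F')(u,v)&=Q\,\theta_L\sum_i\mathbb E_g\,F(u,(i,g))F'((i,g),v).\end{aligned}$$
Substitution in (2) gives $\delta'=(\kappa\delta)^r\le\delta_0/2$ and
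$$X'=(X*X)^{\circ r},\qquad Y'=\Big(Y\star W+\frac\mu\kappa X*Y\Big)^{\circ r},\qquad W'=(W\star W)^{\circ r}. \tag{14}$$
We have omitted the paths upper–lower–upper and lower–upper–lower. They contribute at most $\delta Q^{O(1)}$ and are restored in B.6.

The contribution of $Y^0$ to an upper degree is a state-independent multiple of the sum of the $f_x$ in that class. For class $0$, this sum is $1+O(n\mu)$. For class $b$, it is $(1+o(1))\mu_*d_b$ by (12), since the private ports add only $O(\kappa^{1-r})$. Choose integers $m_0,m_1,m_L\le Q^{O(1)}$ whose ratios make
$$\theta_z=1+o(1)\ \text{ in class }0,\qquad \theta_z=(1+o(1))/d_b\ \text{ in class }b \tag{15}$$
when only this contribution is counted.

The other contributions do not affect (15). The relative contribution of $E_Y$ is at most $\Pi\rho$. Also, $\alpha m_z|\mathcal G|^sQ^{-s}$ is $O(\mu/\kappa^2)$ times the $Y^0$-degree of class $0$, and there are $O(n\kappa)$ triples $\psi$. So the relative contribution of $X$ is $O(n\mu/(\kappa\mu_*))=o(1)$. Finally, $\theta_L=1+o(1)$ by (13) and the smallness of $\delta$.

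### B.4 The errors contract

Expand the products in (14). There are four sorts of terms.

**(a) Two indicators that match at the middle vertex.** Their product is the indicator of a basic set, times the factor $\theta$ of the middle vertex. In $X*Y$, matching means that the $i$th coordinate of the address is the port $x$.

**(b) Two indicators that do not match.** By double transitivity, prescribing the image of a further point has conditional probability at most $1/(Q-1)$. In total, these terms have supremum at most $\Pi/Q$ and norm at most $\Pi$. For the same reason, the overlaps between basic sets have total norm at most $\Pi/Q$.

**(c) The terms $X^0*E_X$, $W^0\star E_W$, their transposes, and $E_Y\star W^0$.** Each summand averages an error over the middle vertices that send one address, or one point of $O$, to a given value. Its supremum and its norm are at most $\Pi$ times the norm of that error. On a basic set using the same $\psi$, or the same $o$, the summand is constant. This holds because it is invariant under $\mathcal G^{\mathcal I}$ and there depends only on the other end vertex. Its restriction to any other basic set has norm at most $\Pi/Q$, by the conditional probability bound in (b).

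**(d) The remaining terms.** The products $E_X*E_X$ and $E_W\star E_W$ have norm at most $\Pi\rho^4$. The products $Y\star E_W$ and $(\mu/\kappa)E_X*Y$ have norm at most $\Pi\rho^2$. The product $(\mu/\kappa)X^0*E_Y$ has norm $O(n\mu)\rho$. All have supremum $o(1)$.

Before the power is taken, the $X$ and $W$ blocks are thus bounded by a power of $\kappa$ independent of $\Pi_0$. The $Y$ block is bounded by $2$, because each port matches at most one $o\in O$, which gives $Y^0\le1+o(1)$. This restores the supremum bounds in (13) with room to spare.

On each basic set, add the constants from (c) to the coefficient from (a). Define the new coefficient as the $r$th power of this sum. The sum is positive, since the coefficient from (a) is at least $1/\Pi$ and the correction is at most $\Pi\rho$. By symmetry, the new coefficients again consist of one symmetric $\Sigma$-invariant matrix per cell and one number per orbit of ports.

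We bound the new error on three regions. On points in exactly one basic set, use the Lipschitz bound for $t\mapsto t^r$, whose constant is $O(1)$ in the $Y$ block. On overlaps, use (b). Outside the basic sets, use $\||F|^r\|\le\|F\|_\infty^{r-1}\|F\|$ for each of (b), (c) and (d). The result is
$$\begin{aligned}\|E_X'\|,\|E_W'\|&\le\Pi\,(Q^{-1}+Q^{1-r}+\rho^{2r}+\rho^4),\\ \|E_Y'\|&\le\Pi\,(Q^{-1}+Q^{1-r}+\rho^{r}+\rho^2)+O(n\mu)\rho .\end{aligned}$$
Since $r>1$, these are at most $\rho^2/4$ and $\rho/4$, respectively.

### B.5 The coefficients follow the circuit

Let $\Theta_b$ be the diagonal matrix of the $\theta_z$ over the types used by $b$. Up to relative errors $o(1)$, the new coefficients are those obtained from (a):
$$A_b'=(A_b\Theta_bA_b)^{\circ r},$$
$$f_y'=\Big(f_y+\frac\mu\kappa\sum_{\vartheta\mathsf p_{b,k}(z)=y}\ \sum_{z'}A_b(z,z')\,\theta_{z'}\,f_{\vartheta\mathsf p_{b,k}(z')}\Big)^r .$$
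The outer sum runs over all $(b,k,\vartheta,z)$ satisfying the stated equation. By (15), the first formula is the cell update, up to relative error $o(1)$.

Let $y$ have level $\ell\ge1$. Each link meeting its orbit occurs for $\kappa/|Ty|$ values of $\vartheta$. The tails of the links entering $y$ therefore contribute
$$(1+o(1))\,\frac{\mu^{1+e_{\ell-1}}}{|Ty|}\sum_{x\to y}A_b(z(y),z(x))\,v_x .$$
For a private port, this sum has one term, from the tail of its link. Every other port in the formula has level at least $\ell$, and these contribute a relative amount $O(n\mu)$. The term $f_y$ contributes a relative amount $O(\mu^{r-1})$. As $e_\ell=r(1+e_{\ell-1})$, we recover (3) with relative error $o(1)$. The same formula keeps the private $v_y$ between positive constants.

The new source coefficient and the new coefficient of $W^0$ are both $1+o(1)$. Restore them to $1$ by rescaling $\mathbf A$ and adjusting $\delta$. This changes everything else by factors $1+o(1)$ and completes the induction. Errors $o(1)$ in the initial coefficients are also allowed.

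For an output $y$ of $b$, take any upper vertex $u$ of class $b$. Let $U$ consist of the lower vertices $v$ such that $(u,v)$ lies in a basic set of a port in the orbit of $y$. The degree estimates of B.3 and the overlap bound give
$$P_t(u,U)=\omega_yv_y(t)/d_b(t)+o(1),$$
uniformly in $t$.

### B.6 Removing the weights

The bounds (13) were restored with room to spare. The induction therefore survives entrywise perturbations of $X,Y,W$ of size $Q^{-c}$, initially and at every step, for a large constant $c$. The perturbations need only preserve nonnegativity, the symmetries and the twin structure. This covers the terms omitted from (14), once $\delta_0$ is small.

Let $\mathbb F$ be a field of characteristic $2$. For $L\subset\mathbb F$, the function $\mathbb 1[x_1x_2\in L]$ on $\mathbb F^2$ has mean $|L|/|\mathbb F|+O(1/|\mathbb F|)$. Its other Fourier coefficients have modulus at most $|\mathbb F|^{-1/2}$. To see this, expand $\mathbb 1_L$ in additive characters. The coefficients have absolute sum at most $|\mathbb F|^{1/2}$, and a nontrivial character of $x_1x_2$ has all Fourier coefficients of modulus $1/|\mathbb F|$.

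Scale the initial weighted matrix $\mathbf A$ to have maximum entry $1$. For each entry value $a$, choose $L_a\subset\mathbb F$ containing $0$, of size $\max\{1,\lceil a|\mathbb F|\rceil\}$. The graph has vertices $(u,x)$ with $x\in\mathbb F^2$. Join $(u,x)$ to $(v,x')$ when
$$(x_1+x_1')(x_2+x_2')\in L_{\mathbf A(u,v)} .$$
This graph is undirected. Since $0\in L_a$ for every $a$, it is connected and has all loops.

Its iterates under (2) have the form $\mathbf A_t(u,v;x+x')$, and every slice has the symmetries and twin structure of B.2. Write $\mathbf A_t=\bar{\mathbf A}_t+\mathbf E_t$, where $\bar{\mathbf A}_t$ is the mean over $\mathbb F^2$ and has row sums $\bar D_t$. The mixed terms vanish in the expansion. Up to a scalar, it equals
$$\bar{\mathbf A}_t\bar D_t^{-1}\bar{\mathbf A}_t+\mathbb E_{x'}\,\mathbf E_t(x')\bar D_t^{-1}\mathbf E_t(x+x').$$

Measure all blocks in the units of $X,Y,W$. Let $\epsilon_t$ be the largest $L^2(\mathbb F^2)$ norm of an entry of $\mathbf E_t$. By Cauchy–Schwarz, the second term is uniformly at most $Q^{O(1)}\epsilon_t^2$. At time $0$, Parseval's identity also bounds its $L^2$ norm by $Q^{O(1)}|\mathbb F|^{-1/2}$. The entrywise power has Lipschitz constant $Q^{O(1)}$ on the relevant range. Hence
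$$\epsilon_1\le Q^{O(1)}|\mathbb F|^{-1/2},\qquad\epsilon_{t+1}\le Q^{O(1)}\epsilon_t^2 .$$
The same bounds hold for the difference between $\bar{\mathbf A}_{t+1}$ and the update of $\bar{\mathbf A}_t$.

For $|\mathbb F|$ a large power of $Q$, a simultaneous induction keeps these differences within the allowed perturbation and keeps $\bar{\mathbf A}_t$ within (13). The flow from $(u,x)$ into $U\times\mathbb F^2$ is exactly the flow from $u$ into $U$ under $\bar{\mathbf A}_t$. This proves the required estimate.

All sets and groups above have size polynomial in $n$. The real quantities defining the initial coefficients and the twin numbers are needed only to constant relative precision. For rational $r$, the graph can therefore be listed in polynomial time. $\square$
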